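# On the error expansion for randomly-shifted lattice rules: a proof by differentiating the shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a one-dimensional integrand whose $m$th derivative is absolutely continuous, the error of a shifted lattice rule has a generalized Euler–MacLaurin expansion of order $m$, with an exact integral remainder. L'Ecuyer, Munger and Tuffin derived from it the limiting error distribution under a random shift. We give a short proof of this expansion. Its two sides have the same mean over the shift, and its derivative with respect to the shift is the expansion of order $m-1$ for the derivative of the integrand. The argument needs no integration by parts and no auxiliary function, and no terms have to cancel. We recover the one-dimensional limit laws with one derivative fewer than was assumed before. In $s$ dimensions, for continuously differentiable integrands, the same idea bounds the remainder in the first-order error decomposition by the integration errors on the partial derivatives.

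**AMS 2000 subject classifications:** Primary 65B15; secondary 62E20, 65D30.

**Keywords and phrases:** Quasi-Monte Carlo, lattice rule, integration error, Euler–MacLaurin expansion, limit theorem.

## 1. Introduction

A randomly-shifted lattice rule approximates

$$\mu=\int_{[0,1)^s}f(\mathbf u)\,d\mathbf u$$

by averaging $f$ over $n$ lattice points, all translated modulo 1 by the same uniform random vector. The estimator is unbiased, but its error need not become normal when $n\to\infty$, and this matters for confidence intervals.

L'Ecuyer, Munger and Tuffin (2010), henceforth LMT, studied the distribution of this error. Their central tool is their Theorem 2, an Euler–MacLaurin expansion of the one-dimensional error as a function of the shift. It implies that for a sufficiently smooth $f$, the scaled error converges to a Bernoulli polynomial of a uniform random variable, whose degree is determined by the first derivative that takes different values at 0 and 1. The expansion itself is classical (Abramowitz and Stegun, 1970, Section 23.1.32). Our aim is to simplify its proof, keeping the hypotheses and the exact remainder.

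The usual proof is by repeated integration by parts; see Appendix A of LMT, Kouba (2013, Section 8), or He (2026) for a recent generalization. The shortest form of it that we know goes back to Darboux (1876), and differentiates a suitably chosen sum of products. A second route, due to Poisson, uses Fourier series (see Brandolini et al., 2020). A third regards the formula as a Taylor expansion in which evaluation at a point is replaced by the mean over an interval (Borwein, Calkin and Manna, 2009; Burnol, 2026, Section 33). An abstract Taylor formula of this kind holds for any right-invertible operator (Przeworska-Rolewicz, 1988).

The third viewpoint is the closest to ours, and we borrow from it the principle that a function is determined by its derivative and its mean. This principle is also a textbook way to prove identities between Bernoulli polynomials, such as Raabe's multiplication formula. Our observation is that it applies to the complete expansion, remainder included, when the shift is taken as the variable. We have not seen this proof in print, although for so old a formula we cannot exclude that it has been noticed.

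The paper proceeds as follows. Section 2 fixes the notation. In Section 3, we prove the expansion, compare the proof with earlier ones, and derive the limit laws. We also correct a side claim in Proposition 3 of LMT. In Section 4, we apply the same idea to their multi-dimensional Proposition 10. Sections 2 and 3 use only calculus and the basic properties of Bernoulli polynomials. The rate in Section 4 also uses a classical discrepancy bound, stated in Appendix A.

## 2. Randomly-shifted lattice rules

### 2.1. Definitions

Let $P_n=\{\mathbf u_0,\dots,\mathbf u_{n-1}\}$ be the set of points of an integration lattice that lie in $[0,1)^s$. Their coordinates are multiples of $1/n$. A projection-regular rule of rank 1 has $\mathbf u_i=(i\mathbf a/n)\bmod 1$, where each coordinate of the integer vector $\mathbf a$ is coprime to $n$. The error for the shift $\mathbf u$ is

$$g_n(\mathbf u)=\frac1n\sum_{i=0}^{n-1}f((\mathbf u_i+\mathbf u)\bmod 1)-\mu .$$

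Integrals without limits are over the unit interval or the unit cube. We write $\{x\}$ for the fractional part of $x$ and $\mathbb I$ for the indicator function. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over the unit interval or cube.

### 2.2. Integration error in one dimension

When $s=1$, the points are $i/n$ and $g_n$ has period $1/n$. So for $U\sim U(0,1)$, the errors $g_n(U)$ and $g_n(U/n)$ have the same distribution. For $0\le u<1$, we have $g_n(u/n)=A_nf(u)-\mu$, where

$$A_nf(u)=\frac1n\sum_{i=0}^{n-1}f\Big(\frac{i+u}{n}\Big),\qquad 0\le u\le 1 .$$

A change of variable and the chain rule give, for integrable and absolutely continuous $f$ respectively,

$$\int A_nf=\int f\qquad\text{and}\qquad n\,(A_nf)'=A_nf' . \tag{1}$$

## 3. Error distribution for one-dimensional integrals

### 3.1. The generalized Euler–MacLaurin expansion

Let $B_k$ be the $k$th Bernoulli polynomial and $\beta_k=B_k/k!$. These polynomials are characterized by

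$$\beta_0=1,\qquad \beta_k'=\beta_{k-1}\quad\text{and}\quad\int\beta_k=0\quad\text{for }k\ge1 . \tag{2}$$

The kernel of the remainder is

$$\kappa_r(u,t)=\beta_r(u)-\beta_r(\{u-t\}),\qquad r\ge1,\quad u\in[0,1),\quad t\in[0,1].$$

It is bounded, and it has mean zero in $u$ by (2). Moreover,

$$\kappa_1(u,t)=t-\mathbb I[t>u],\qquad \frac{\partial\kappa_r}{\partial u}(u,t)=\kappa_{r-1}(u,t)\quad(r\ge2,\ 0<u<1,\ u\ne t). \tag{3}$$

For $r\ge2$ we have $\beta_r(1)-\beta_r(0)=\int\beta_{r-1}=0$, so $\kappa_r$ is Lipschitz in $u$, uniformly in $t$. By dominated convergence, $\int\kappa_r(u,t)h(t)\,dt$ can then be differentiated under the integral sign at every $u\in(0,1)$, for any integrable $h$.

As usual, we say that $f$ has $m+1$ integrable derivatives when $f^{(m)}$ exists and is absolutely continuous on $[0,1]$. The following is Theorem 2 of LMT.

**Theorem 1** (Generalized Euler–MacLaurin expansion). *Let $m\ge0$ and $n\ge1$, and let $f$ have $m+1$ integrable derivatives. For every $u\in[0,1)$,*

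$$g_n(u/n)=\sum_{k=1}^m\frac{\beta_k(u)}{n^k}\big[f^{(k-1)}(1)-f^{(k-1)}(0)\big]+\frac1{n^{m+1}}\int\kappa_{m+1}(u,t)\,A_nf^{(m+1)}(t)\,dt .$$

*The last term is at most $2\|\beta_{m+1}\|_\infty\|f^{(m+1)}\|_1\,n^{-(m+1)}$ in absolute value.*

*Proof.* The $k$th bracket equals $\int f^{(k)}$, so the identity reads

$$A_nf(u)=\sum_{k=0}^m\frac{\beta_k(u)}{n^k}\int f^{(k)}+\frac1{n^{m+1}}\int\kappa_{m+1}(u,t)\,A_nf^{(m+1)}(t)\,dt. \tag{4}$$

Both sides have mean $\int f$ over $u$, so it suffices to show that they differ by a constant. We use induction on $m$.

For $m=0$, by (1) and (3), the right side is a constant minus $\int_u^1(A_nf)'(t)\,dt$, hence a constant plus $A_nf(u)$.

For $m\ge1$, applying $n\,d/du$ to each side of (4) gives, by (1)–(3), the corresponding side of (4) with $(f',m-1)$ in place of $(f,m)$. The two sides are therefore continuous functions with the same derivative.

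The bound follows from $|\kappa_{m+1}|\le2\|\beta_{m+1}\|_\infty$ and $\|A_nh\|_1\le\int A_n|h|=\|h\|_1$. $\square$

### 3.2. Comparison with earlier proofs

The proofs by integration by parts fix $u$ and work in the variable $t$. In LMT, the integral is split at $t=u$, each piece is integrated by parts, and the boundary values are recombined. The resulting recursion is then unrolled, and a telescoping sum over the $n$ subintervals ends the proof.

Darboux's device compresses these steps. With $F=A_nf$, one introduces

$$\Phi(t)=\sum_{k=1}^{m+1}\beta_k(\{u-t\})\,F^{(k-1)}(t).$$

The product rule gives $2m+2$ terms for $\Phi'$, of which all but two cancel. One then computes the jump of $\Phi$ at $t=u$ and its values at both endpoints, integrates, and rescales to return to $f$.

The proof above works on the statement itself. Differentiating in $u$ lowers each index by one, term by term, and the constant of integration is fixed because every correction term has mean zero. No product is differentiated, and there is no jump or boundary contribution to collect. What remains is an induction and a differentiation under the integral sign. Darboux's proof also fits in a few lines, so the gain over it lies in the removal of the auxiliary function and its computations, rather than in printed length. The argument also carries over to several dimensions (Section 4).

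### 3.3. Limit theorems

Proposition 3 of LMT assumes $m+1$ integrable derivatives. The last one is needed only for the rate.

**Proposition 2.** *Let $m\ge1$ and let $f$ have $m$ integrable derivatives. Suppose that $f^{(k)}(1)=f^{(k)}(0)$ for $0\le k\le m-2$, and that $\Delta=f^{(m-1)}(1)-f^{(m-1)}(0)\ne0$. Then, as $n\to\infty$,*

$$W_n^{(m)}\overset{\rm def}{=}\frac{m!\,n^m\,g_n(U/n)}{\Delta}=B_m(U)+o(1)$$

*uniformly in $U$, so $W_n^{(m)}$ converges in distribution to $B_m(U)$. If $f$ has $m+1$ integrable derivatives, the $o(1)$ term is $O(1/n)$.*

*Proof.* In Theorem 1 at order $m-1$, all the brackets vanish. Since $\int\kappa_m(u,t)\,dt=\beta_m(u)$, we obtain

$$n^mg_n(u/n)-\Delta\beta_m(u)=\int\kappa_m(u,t)\big[A_nf^{(m)}(t)-\Delta\big]\,dt .$$

The kernel is bounded and $\Delta=\int f^{(m)}$. It is thus enough to know that $A_nh\to\int h$ in $L^1$ for every integrable $h$. This holds for continuous $h$, because Riemann sums converge uniformly in the shift. It extends to all integrable $h$ by density, because $\|A_nh\|_1\le\|h\|_1$. The last assertion is Theorem 1 at order $m$. $\square$

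The cases $m=1$ and $m=2$, with $B_1(u)=u-1/2$ and $B_2(u)=(u-1/2)^2-1/12$, give the two limit laws in Corollary 4 of LMT.

**Corollary 3.** *(i) If $f$ is absolutely continuous and $f(1)\ne f(0)$, the limiting distribution of $W_n^{(1)}$ is uniform over $(-1/2,1/2)$.*

*(ii) If $f'$ is absolutely continuous, $f(1)=f(0)$ and $f'(1)\ne f'(0)$, the limiting distribution function of $W_n^{(2)}+1/12$ is $2\sqrt x$ for $0\le x\le1/4$.*

Proposition 3 of LMT also asserts that $W_n^{(m)}=B_m(U)$ exactly when, in addition, $f$ is infinitely differentiable and $f^{(k)}(1)=f^{(k)}(0)$ for all $k\ge m$. Under these conditions, Theorem 1 gives $W_n^{(m)}=B_m(U)+O(n^{-a})$ for every $a>0$. However, equality can fail for all $n$.

**Example 1.** The function $f(x)=x+\sum_{j\ge1}2^{-j}\cos(2\pi jx)$ satisfies these conditions with $m=1$ and $\Delta=1$. The operator $A_n$ annihilates the $j$th cosine unless $n$ divides $j$, so

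$$W_n^{(1)}=B_1(U)+n\sum_{\ell\ge1}2^{-\ell n}\cos(2\pi\ell U).$$

The two terms are uncorrelated and the second has positive variance. Hence $W_n^{(1)}$ and $B_1(U)$ never have the same distribution. $\square$

## 4. Error distribution for multi-dimensional integrals

### 4.1. A first-order error decomposition

Let $f$ be continuously differentiable on $[0,1]^s$. Write the shift as $(\mathbf K+\mathbf u)/n$, with $\mathbf K\in\{0,\dots,n-1\}^s$ and $\mathbf u\in[0,1)^s$, and put

$$A_{n,\mathbf K}f(\mathbf u)=\frac1n\sum_{i=0}^{n-1}f\big((\mathbf u_i+\mathbf K/n)\bmod1+\mathbf u/n\big).$$

LMT decompose the error $A_{n,\mathbf K}f(\mathbf u)-\mu$ as $E_1+E_2+E_3$, where

$$E_1(\mathbf u)=\frac1n\sum_{j=1}^s\Big(u_j-\frac12\Big)\int\partial_jf,\qquad E_2(\mathbf K)=\int A_{n,\mathbf K}f-\mu,$$

and $E_3(\mathbf K,\mathbf u)$ is what is left. In their notation, $\int\partial_jf$ is $f_{\{j\}}(1)-f_{\{j\}}(0)$, where $f_{\{j\}}$ is the $j$th one-dimensional ANOVA component of $f$.

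### 4.2. Convergence of the remainder

LMT bound $E_3$ by applying a one-dimensional expansion to each coordinate in turn. Their Lemma 9 estimates the partial derivatives of the error, and we show that such an estimate is already sufficient, because $E_3$ has mean zero. Define

$$e_n(\varphi)=\sup_{\mathbf K,\mathbf u}\Big|A_{n,\mathbf K}\varphi(\mathbf u)-\int\varphi\Big|,\qquad \|\varphi\|_{\rm mix}=\sum_{\mathfrak v\subseteq\{1,\dots,s\}}\|\partial_{\mathfrak v}\varphi\|_1,$$

where $\partial_{\mathfrak v}$ is the weak derivative taken once in each coordinate of $\mathfrak v$.

Part (ii) below gives their Proposition 10. Its hypothesis is the form in which they use their assumption of integrable mixed derivatives of second order. By Lemma 5 below, this hypothesis itself makes the $\partial_jf$ continuous.

**Proposition 4.** *(i) For every lattice rule and every continuously differentiable $f$ on $[0,1]^s$,*

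$$\sup_{\mathbf K,\mathbf u}|E_3(\mathbf K,\mathbf u)|\le\frac1{2n}\sum_{j=1}^se_n(\partial_jf).$$

*(ii) Suppose also that $\|\partial_jf\|_{\rm mix}<\infty$ for all $j$. For fixed $s$, the average of this supremum over the projection-regular rank-1 rules with $n$ points is $O(n^{-2}(\log n)^s)$. In particular, some sequence of such rules achieves $O(n^{-2+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Fix $\mathbf K$. As a function of $\mathbf u$, $E_3$ has mean zero, and

$$n\,\partial_jE_3=A_{n,\mathbf K}\,\partial_jf-\int\partial_jf .$$

The mean value theorem then gives

$$|E_3(\mathbf K,\mathbf u)|\le\int|E_3(\mathbf K,\mathbf u)-E_3(\mathbf K,\mathbf v)|\,d\mathbf v\le\sum_{j=1}^s\frac{e_n(\partial_jf)}{n}\int|u_j-v_j|\,dv_j .$$

Each of the last integrals is at most $1/2$, which proves (i). For (ii), apply Lemma 5 to each $\partial_jf$ and use the bound (5). $\square$

## Appendix A: The first-order bound for lattice rules

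The material here is standard, and is also the input used by LMT for their Proposition 10. It plays no role in Section 3.

Let $D(P_n)$ be the extreme discrepancy of $P_n$. This is the supremum, over boxes $\prod_j[c_j,d_j)\subseteq[0,1)^s$, of the absolute difference between the fraction of points in the box and its volume. For fixed $s\ge2$ and all $n\ge2$, Theorems 5.6 and 5.10 of Niederreiter (1992) give

$$\operatorname*{average}_{\mathbf a}\,D(P_n)=O\big(n^{-1}(\log n)^s\big), \tag{5}$$

where $\mathbf a$ runs over the vectors modulo $n$ whose coordinates are all coprime to $n$. For $s=1$, we have $D(P_n)=1/n$.

The next lemma is a version of the Koksma–Hlawka inequality.

**Lemma 5.** *If $\|\varphi\|_{\rm mix}<\infty$, then $\varphi$ has a continuous version on $[0,1]^s$, and this version satisfies $e_n(\varphi)\le4^s\|\varphi\|_{\rm mix}D(P_n)$.*

*Proof.* For smooth $\varphi$, applying (4) with $m=0$ and $n=1$ in each coordinate yields

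$$\varphi(\mathbf x)=\sum_{\mathfrak v\subseteq\{1,\dots,s\}}\int\partial_{\mathfrak v}\varphi(\mathbf t)\prod_{j\in\mathfrak v}\big(t_j-\mathbb I[x_j<t_j]\big)\,d\mathbf t,\qquad\mathbf x\in[0,1)^s.$$

In particular, $\|\varphi\|_\infty\le\|\varphi\|_{\rm mix}$. Smooth functions are dense for $\|\cdot\|_{\rm mix}$, as one sees by dilating about the center of the cube and mollifying. A general $\varphi$ therefore has a continuous version that satisfies the same identity.

As a function of $\mathbf x$, each product is a linear combination of at most $2^s$ indicators of boxes, with coefficients in $[-1,1]$. A box translated modulo 1 is a disjoint union of at most $2^s$ boxes. Every shift of $P_n$ thus integrates the product with an error of at most $4^sD(P_n)$. Multiplying by $|\partial_{\mathfrak v}\varphi(\mathbf t)|$, integrating over $\mathbf t$ and summing over $\mathfrak v$ gives the bound. $\square$
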